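# The Critical Kato Constant for Fast Mixing of Langevin Dynamics under the Manifold Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

The manifold hypothesis is a popular explanation for the success of Langevin dynamics in high dimension. Block, Mroueh, Rakhlin and Ross state a bound on the log-Sobolev constant of noised data in terms of three intrinsic quantities: the dimension $n$, a Ricci lower bound $-K$, and a Kato constant $\kappa$, which averages a curvature deficit over balls. We show that such a bound exists only below a critical value of $\kappa$, and we locate this value. Writing $\kappa=(n-1)e^{-\theta}$, the transition occurs when $\theta$ is of order $\min(K,n)$. For larger $\theta$, the worst log-Sobolev constant at noise level $\sigma$ is $2\sigma^2+\Theta(1/\min(\theta,n))$. For smaller $\theta$, uniform distributions on manifolds are exactly as bad as arbitrary bounded distributions. In particular, we obtain a Myers theorem in which the tolerated fraction of negative curvature does not decay with the dimension. When the deficit is averaged over the whole manifold, we find the critical value exactly for every $n$ and $K$.

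## 1 Introduction

Langevin dynamics driven by the score of noised data generates good images [22], although the target is high dimensional and far from log-concave. The rate of convergence of the diffusion is governed by the log-Sobolev constant of the target. If we know only that the data lie in a ball of radius $\rho$, this constant can be exponential in $\rho^2/\sigma^2$, where $\sigma$ is the noise level [4, 9]. It is thus natural to ask what further structure makes it small.

Block, Mroueh, Rakhlin and Ross [5] propose an answer through the intrinsic geometry of a data manifold. They allow negative curvature, and measure its extent by the average $\kappa$, over balls of a prescribed radius, of the amount by which the Ricci curvature falls short of that of the unit sphere. Their bounds are finite for every $\kappa$. This cannot be correct as stated: all flat tori of a given dimension have the same $\kappa$, and a long torus mixes slowly. The substantial question is how much of the proposal survives. How much negative curvature can be tolerated on average, and what is the best bound when it can?

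Earlier work gives sufficient conditions. Sprouse [23], on whose argument [5] relies, proved that a lower Ricci bound and a small enough average deficit bound the diameter. His constant comes from volume ratios and is exponentially small in the dimension. There are related results for $L^q$ norms of the deficit with $q>n/2$ [19, 2, 6], and for heat kernel and spectral conditions [7, 20, 1], again with hypotheses that depend on the dimension. To our knowledge, the true size of the admissible deficit was not known.

We determine it up to universal constants in the exponent. For fixed $K$, the exponential loss in the dimension is unnecessary, and a relative deficit of $e^{-CK}$ is harmless in every dimension. Once $K$ is of order $n$, the exponential loss is real, but it gets no worse as $K\to\infty$. We also find the optimal order of the log-Sobolev constant and of the diameter in the fast regime.

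In Section 2 we fix notation. In Section 3 we state the upper and lower bounds, and in Section 4 we give the exact threshold for the global average. Section 5 discusses what remains open. The proofs are in the appendices.

## 2 Setup and Preliminaries

Throughout, $c$ and $C$ denote positive universal constants. The log-Sobolev constant $c_{LS}(\mu)$ is the least number such that
$$\operatorname{Ent}_\mu(\varphi^2)\le c_{LS}(\mu)\int|\nabla\varphi|^2\,d\mu$$
for all smooth bounded $\varphi$ with bounded gradient. For a measure on a manifold, the gradient is intrinsic. We write $\mu_{\sigma^2}=\mu*\mathcal N(0,\sigma^2I)$. The setting is that of [5], where the intrinsic dimension is called $d'$.

**Assumption 1.** $M$ is a smooth, closed, connected Riemannian manifold of dimension $n\ge2$, isometrically embedded in some $\mathbb R^d$, with $\operatorname{Ric}\ge-K$ for some $K\ge1$. The measure $p$ is its normalized volume.

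Let $\operatorname{Ric}_-$ be the least eigenvalue of the Ricci tensor, and set
$$N=n-1,\qquad k=\frac KN,\qquad R=\frac{\log2}{\sqrt k},\qquad v=\Big(1-\frac{\operatorname{Ric}_-}{N}\Big)_+\in[0,1+k].$$

**Definition 1** ([5]). With $B_r(x)$ the open intrinsic ball, let
$$\kappa(r)=\sup_{x\in M}\frac{1}{\operatorname{vol}B_r(x)}\int_{B_r(x)}Nv\,d\mathrm{vol}.$$
The Kato constant of $M$ is $\kappa=\kappa(R)$.

For $\theta\in\mathbb R$, let $\mathcal M(n,K,\theta)$ be the class of manifolds that satisfy Assumption 1 and have $\kappa\le Ne^{-\theta}$. Flat manifolds correspond to $\theta=0$, and the unit sphere belongs to every class.

For $K,\kappa>1$, Theorem 3 of [5] asserts that
$$c_{LS}(p_{\sigma^2})=O\big(\sigma^2+K^4n^2\kappa^{20K^2n}\big).\tag{1}$$
To describe when any bound of this kind is possible, fix $\sigma>0$ and define
$$\theta^*(n,K)=\inf\Big\{\theta:\ \sup_{\mathcal M(n,K,\theta)}c_{LS}(p_{\sigma^2})<\infty\Big\}.$$
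None of our estimates of $\theta^*$ depends on $\sigma$.

Finally, we need the function
$$Q(u)=\int_0^\pi(\cos\tau+u\sin\tau)_+^N\,d\tau .$$
It is the ratio of volume to boundary area for a cap of the unit sphere $S^n$ whose boundary expands at rate $Nu$ when pushed into the cap.

## 3 The Critical Kato Constant

We begin with the fast regime, where our bounds match up to constants.

**Theorem 1.** *There is a universal $C_0$ with the following property. Suppose that $\theta\ge C_0\min(K,N)$, and let $\bar\theta=\min(\theta,N)$. Then, for every $\sigma>0$,*
$$2\sigma^2+\frac c{\bar\theta}\ \le\ \sup_{\mathcal M(n,K,\theta)}c_{LS}(p_{\sigma^2})\ \le\ 2\sigma^2+\frac C{\bar\theta},$$
*and*
$$c\sqrt{N/\bar\theta}\ \le\ \sup_{\mathcal M(n,K,\theta)}\operatorname{diam}M\ \le\ C\sqrt{N/\bar\theta}.$$

When $K\le N/300$, the proof needs only $\theta\ge300K$. It therefore suffices that $\operatorname{Ric}\ge N$ outside a fraction $\frac12e^{-300K}$ of each ball of radius $R$, however large the dimension. By comparison, the threshold from Sprouse's argument, recalled in [5, Appendix C], contains a factor of at most $2^{-N}$.

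The order $1/N$ given by the Bakry–Émery criterion is recovered only when $\theta$ is of order $N$. For a nonuniform density with $|\nabla\log p|\le B$, the diameter bound and the Holley–Stroock lemma [3] give the upper bound with $C/\bar\theta$ multiplied by $\exp(CB\sqrt{N/\bar\theta})$. We do not claim that this factor is optimal.

On the other side of the transition, the intrinsic hypotheses are of no help at all.

**Theorem 2.** *There are universal $c,C>0$ such that, if $\theta\le\max\{0,\ c\min(K,N)-C\}$, then for all $\rho\ge\sigma>0$,*
$$\sup_{\substack{M\in\mathcal M(n,K,\theta)\\ M\subset\{|x|\le\rho\}}}c_{LS}(p_{\sigma^2})\ =\ \sup_\nu c_{LS}(\nu_{\sigma^2})\ \ge\ \frac{\sigma^3}{2\rho}\,e^{\rho^2/(2\sigma^2)}.$$
*Here $\nu$ ranges over all probability measures on a Euclidean ball of radius $\rho$, in any dimension.*

Letting $\sigma\to0$, we see that (1) fails even if its constant may depend on $\rho$. So does Theorem 2 of [5], which includes the uniform case. The error is in the diameter bound [5, Proposition 3], whose proof uses a Bishop–Gromov ratio with the inner radius larger than the outer one. In the range of Theorem 2, the best possible bound is the one for general bounded measures, which is at most $C(\rho^2+\sigma^2)e^{4\rho^2/\sigma^2}$ by [9].

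Together, the two theorems locate the transition.

**Corollary 1.** *For all $n\ge2$ and $K\ge1$,*
$$c\min(K,n)\le1+\theta^*(n,K)\le C\min(K,n).$$
*Moreover, if $K\to\infty$ and $K/n\to0$, then*
$$\frac9{50}-o(1)\le\frac{\theta^*(n,K)}K\le\frac{25}{18}+o(1).$$

Theorem 2 needs two constructions besides flat tori. For $K\le CN$, we use a necklace of positively curved beads joined by negatively curved necks. For larger $K$, we use a high-dimensional effect: a set can occupy almost all of a manifold and yet an exponentially small fraction of every ball of radius $R$. We hide the deficit in such a set.

The dimension-free part of Theorem 1 rests on the following comparison inequality. Below, $f^N$ will be the volume element along a geodesic.

**Lemma 1.** *Let $f>0$ be $C^2$ on $[a,b)$, and let $v\ge0$ be continuous. Suppose that $f''\le(v-1)f$ and $f'/f\le U$. Then*
$$\int_a^bf^N\le f(a)^N\,Q\Big(\frac{f'(a)}{f(a)}\Big)+Q'(U)\int_a^bvf^N,\tag{2}$$
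*and, if $b>a+\pi$,*
$$\int_{a+\pi}^bf^N\le Q'(U)\int_a^bvf^N.\tag{3}$$

The factor $Q'(U)$ is at most $3e^{NU^2}$. At distance of order $R$ from a point, $U^2$ is of order $K/N$, so the dimension cancels.

## 4 Averaging over the Whole Manifold

One may also drop the radius from Definition 1 and consider $\kappa(\infty)=N\int v\,dp$. Here Lemma 1 loses nothing. Define
$$\kappa^*_\infty=\frac N{Q'(\sqrt k)}=\frac{N+K}{1+\sqrt{NK}\,Q(\sqrt{K/N})}.$$

**Theorem 3.** *Fix $n$, $K$ and $\sigma$, and consider the manifolds that satisfy Assumption 1 and have $\kappa(\infty)\le\kappa_0$. If $\kappa_0<\kappa^*_\infty$, then $\operatorname{diam}M$ and $c_{LS}(p_{\sigma^2})-2\sigma^2$ are bounded in terms of $n$, $K$ and $\kappa_0$. If $\kappa_0>\kappa^*_\infty$, then both are unbounded, even among hypersurfaces of $\mathbb R^{n+1}$.*

The extremal examples consist of two unit spheres joined by a long neck of radial curvature $-k$. For fixed $K$, substituting $\tau=s/\sqrt N$ in $Q$ gives a positive limit for the critical relative deficit:
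$$\lim_{n\to\infty}\frac{\kappa^*_\infty}{n-1}=\frac1{1+\sqrt{2\pi K}\,e^{K/2}\,\Phi(\sqrt K)},$$
where $\Phi$ is the standard normal distribution function.

## 5 Discussion

The Kato constant certifies fast mixing only when the manifold is positively curved on most of every ball of radius $R$. In that case, the correct bound is far smaller than (1). In the range $\kappa>1$ for which (1) was stated, we have $\theta<\log N$, so a finite bound requires $\min(K,n)\le C\log n$.

We have not determined the leading constant in Corollary 1, nor what happens at $\kappa_0=\kappa^*_\infty$. The embeddings in Theorem 2 come with no control on the reach, so hypotheses on the extrinsic geometry may still help. Finally, our lower bounds concern the worst-case rate at a fixed noise level. They do not exclude fast sampling by annealing.

## References

[1] G. Antonelli and K. Xu. New spectral Bishop–Gromov and Bonnet–Myers theorems and applications to isoperimetry. arXiv:2405.08918.

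[2] E. Aubry. Finiteness of $\pi_1$ and geometric inequalities in almost positive Ricci curvature. *Ann. Sci. École Norm. Sup.* 40, 2007.

[3] D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[4] J.-B. Bardet, N. Gozlan, F. Malrieu and P.-A. Zitt. Functional inequalities for Gaussian convolutions of compactly supported measures: explicit bounds and dimension dependence. *Bernoulli* 24, 2018.

[5] A. Block, Y. Mroueh, A. Rakhlin and J. Ross. Fast mixing of multi-scale Langevin dynamics under the manifold hypothesis. arXiv:2006.11166.

[6] E. Caputo, F. Nobili and T. Rossi. Comparison estimates on nonsmooth spaces with integrable Ricci lower bounds via localization. arXiv:2509.22514.

[7] G. Carron and C. Rose. Geometric and spectral estimates based on spectral Ricci curvature assumptions. arXiv:1808.06965.

[8] P. Cattiaux, M. Fathi and A. Guillin. Self-improvement of the Bakry–Émery criterion for Poincaré inequalities and Wasserstein contraction using variable curvature bounds. *J. Math. Pures Appl.*, 2022.

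[9] H.-B. Chen, S. Chewi and J. Niles-Weed. Dimension-free log-Sobolev inequalities for mixture distributions. arXiv:2102.11476.

[10] S. Gallot. Isoperimetric inequalities based on integral norms of Ricci curvature. *Astérisque* 157–158, 1988.

[11] M. Gromov. *Metric Structures for Riemannian and Non-Riemannian Spaces*, Appendix C. Birkhäuser, 1999.

[12] B. Güneysu. *Covariant Schrödinger Semigroups on Riemannian Manifolds*. Birkhäuser, 2017.

[13] M. Ledoux. A simple analytic proof of an inequality by P. Buser. *Proc. Amer. Math. Soc.* 121, 1994.

[14] Y. T. Lee and S. Vempala. Eldan's stochastic localization and the KLS conjecture: isoperimetry, concentration and mixing. arXiv:1612.01507.

[15] P. Li and S.-T. Yau. On the parabolic kernel of the Schrödinger operator. *Acta Math.* 156, 1986.

[16] E. Milman. Isoperimetric and concentration inequalities: equivalence under curvature lower bound. *Duke Math. J.* 154, 2010.

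[17] F. Morgan. Regularity of isoperimetric hypersurfaces in Riemannian manifolds. *Trans. Amer. Math. Soc.* 355, 2003.

[18] J. Nash. The imbedding problem for Riemannian manifolds. *Ann. of Math.* 63, 1956.

[19] P. Petersen and C. Sprouse. Integral curvature bounds, distance estimates and applications. *J. Differential Geom.* 50, 1998.

[20] C. Rose. Almost positive Ricci curvature in Kato sense – an extension of Myers' theorem. arXiv:1907.07440.

[21] Y. Shen and R. Ye. On the geometry and topology of manifolds of positive bi-Ricci curvature. Preprint, 1997.

[22] Y. Song and S. Ermon. Generative modeling by estimating gradients of the data distribution. *NeurIPS*, 2019.

[23] C. Sprouse. Integral curvature bounds and bounded diameter. *Comm. Anal. Geom.* 8, 2000.

[24] F.-Y. Wang. On estimation of the logarithmic Sobolev constant and gradient estimates of heat semigroups. *Probab. Theory Related Fields* 108, 1997.

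## A Prerequisite Riemannian Geometry

We use the following known facts.

**(G1) Volume elements.** Consider a unit-speed geodesic that leaves a point, or leaves a hypersurface normally. Up to the cut time, the volume element in polar or normal coordinates is $f(t)^N$, where $f''\le(v-1)f\le kf$. For a point, $f'/f\le\sqrt k\coth(\sqrt k\,t)$. For a hypersurface, $f(0)=1$ and $Nf'(0)$ is the mean curvature.

**(G2) Doubling.** The Bishop–Gromov theorem gives
$$\frac{\operatorname{vol}B_{2R}(x)}{\operatorname{vol}B_R(x)}\le2\big(2\cosh(\log2)\big)^N\le e^n.$$

**(G3) Isoperimetric regions** [11, 17]. For each $w\in(0,1)$, some region of measure $w$ has least perimeter. Outside a closed set of zero area, its boundary is smooth and has constant mean curvature. Every shortest geodesic to the boundary from a point off it ends in the smooth part. Hence the volume of either side is obtained by integrating $f^N$ along normal geodesics from the smooth part.

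**(G4) Embeddings.** By Nash's theorem [18], a closed Riemannian $n$-manifold embeds smoothly and isometrically in an arbitrarily small ball of $\mathbb R^{n(3n+11)/2}$. Suppose that $F:M\to\mathbb R^m$ is smooth with $\|dF\|_{op}<1$. Applying the theorem to the metric $g-F^*g_{\rm Eucl}$ gives an isometric embedding $(F,G)$ of $(M,g)$ with $\sup|G|$ as small as we wish.

**(G5) Spectral Myers theorem** [21]; see also [7, 1]. If
$$\int\Big(\frac1N|\nabla\varphi|^2+\operatorname{Ric}_-\varphi^2\Big)dp\ge\frac N2\int\varphi^2dp\quad\text{for all smooth }\varphi,$$
then $\operatorname{diam}M\le2\pi$. Since the uniformity in $n$ matters to us, we recall the argument in Appendix D.

## B Heat Flow and the log-Sobolev Inequality

**(L1) Convolution** [5, Lemma 1]. We have $c_{LS}(p_{\sigma^2})\le2\sigma^2+c_{LS}(p)$.

**(L2) The Poincaré and Herbst inequalities** [3]. We have $\operatorname{Var}_\mu\varphi\le\frac12c_{LS}(\mu)\int|\nabla\varphi|^2d\mu$. If a coordinate $x_1$ has mean zero, then $\log\int e^{\lambda x_1}d\mu\le c_{LS}(\mu)\lambda^2/4$.

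**(L3) Isoperimetry** [13, 16]. If every set of measure $w\le\frac12$ has boundary measure at least $\beta w\sqrt{\log(1/w)}$, then $c_{LS}(p)\le C/\beta^2$.

**(L4) Diameter** [24]. The constant $c_{LS}(p)$ is bounded in terms of $n$, $K$ and an upper bound on $\operatorname{diam}M$.

Let $P_t=e^{t\Delta}$, with kernel $H_t$ and associated diffusion $X_t$.

**(L5) Harnack inequality** [15]. For $s,t>0$,
$$H_t(x,y)\le(1+s/t)^n\exp\Big(\frac{d(y,z)^2}{2s}+2nKs\Big)H_{t+s}(x,z).$$

**(L6) Feynman–Kac bounds** [12]. We have
$$|\nabla P_t\varphi|(x)\le\mathbb E_x\Big[e^{-\int_0^t\operatorname{Ric}_-(X_s)ds}|\nabla\varphi|(X_t)\Big].$$
By Khasminskii's lemma, if $W\ge0$ and $\int_0^T\|P_sW\|_\infty ds\le\frac12$, then $\mathbb E_xe^{\int_0^tW(X_s)ds}\le2^{1+t/T}$ for all $x$ and $t$.

## C Proofs from Section 3

### C.1 The comparison inequality

We first collect properties of $Q$. Put $y(\tau)=\cos\tau+u\sin\tau$. Then
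$$Q'(u)=N\int_0^\pi y_+^{N-1}\sin\tau\,d\tau,$$
where $y_+^0=\mathbf 1_{y>0}$. Thus $Q'$ is nonnegative and nondecreasing. Since $(1+u^2)\sin\tau=uy-y'$, we have
$$(1+u^2)Q'(u)=1+NuQ(u).\tag{4}$$
Also, $y=\sqrt{1+u^2}\cos(\tau-\arctan u)$, and $\cos\tau\le e^{-\tau^2/2}$ for $|\tau|\le\pi/2$. Combining these with (4), we obtain, for $u>0$ and $z=\sqrt Nu$,
$$Q(u)\le\sqrt{2\pi/N}\,e^{z^2/2},\qquad Q'(u)\le1+\sqrt{2\pi}\,ze^{z^2/2}\le3e^{z^2},\qquad Q(-u)\le\frac1{Nu}.\tag{5}$$
We will also use the following consequence of Bernoulli's inequality:
$$\int_0^a\cos^Nt\,dt\ge\frac1{2\sqrt N}\qquad\text{for }N^{-1/2}\le a\le\pi/2.\tag{6}$$

*Proof of Lemma 1.* For $s\in\{a,a+\pi\}$, define
$$\Psi(t)=\int_{\max(t,s)}^{t+\pi}\big(f(t)\cos(\tau-t)+f'(t)\sin(\tau-t)\big)_+^N\,d\tau\ \ge0.$$
This function is locally Lipschitz. The $t$-derivative of the expression in parentheses is $(f''+f)\sin(\tau-t)$, which is at most $vf\sin(\tau-t)$. The integrand vanishes at $\tau=t+\pi$ and equals $f(t)^N$ at $\tau=t$. Hence, almost everywhere,
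$$\Psi'\le Q'(f'/f)\,vf^N-f^N\mathbf 1_{t>s}\le Q'(U)\,vf^N-f^N\mathbf 1_{t>s}.$$
Integrating gives $\int_s^bf^N\le\Psi(a)+Q'(U)\int_a^bvf^N$. For $s=a$ this is (2). For $s=a+\pi$ we have $\Psi(a)=0$, which gives (3). ∎

Apply (3) in polar coordinates about $x$, starting at distance $r>0$. By (G1), for any $R'\in(r+\pi,\infty]$,
$$\frac{\operatorname{vol}\big(B_{R'}(x)\setminus B_{r+\pi}(x)\big)}{\operatorname{vol}B_{R'}(x)}\le Q'\big(\sqrt k\coth(\sqrt k\,r)\big)\frac{\kappa(R')}N.\tag{7}$$
So a small deficit forces every ball to concentrate near its centre. This is impossible on a long manifold.

**Lemma 2.** *Let $\ell=r+\pi<R$ and $j=\lceil2\ell/(R-\ell)\rceil$. If $\eta:=Q'(\sqrt k\coth(\sqrt k\,r))\,\kappa/N\le1/(4j)$, then $\operatorname{diam}M<2\ell$.*

*Proof.* Let $m(x)=\operatorname{vol}B_\ell(x)$. If $d(x,y)\le R-\ell$, then $B_\ell(x)\subset B_R(y)$ and $B_\ell(y)\subset B_R(x)$. Thus (7) gives
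$$\operatorname{vol}\big(B_\ell(x)\setminus B_\ell(y)\big)\le\frac{\eta\,m(y)}{1-\eta},\qquad m(y)\le\frac{m(x)}{1-\eta}.$$
If $\operatorname{diam}M\ge2\ell$, take equally spaced points $x_0,\dots,x_j$ along a minimizing geodesic of length $2\ell$. The balls $B_\ell(x_0)$ and $B_\ell(x_j)$ are disjoint, so
$$m(x_0)\le\sum_{i=1}^j\operatorname{vol}\big(B_\ell(x_{i-1})\setminus B_\ell(x_i)\big)\le\frac{j\eta}{(1-\eta)^{j+1}}\,m(x_0)\le\frac{m(x_0)}2,$$
a contradiction. ∎

### C.2 The upper bounds in Theorem 1 when $K\le N/300$

Take $C_0\ge300$. Replacing $\theta$ by $\bar\theta$, we may assume that $300K\le\theta\le N$.

**The diameter.** Let $r=2\sqrt{N/\theta}$ and $D=12\sqrt{N/\theta}$. Then $2(r+\pi)\le D\le R$, so $j\le2$ in Lemma 2. Since $\coth x\le1+1/x$,
$$Nk\coth^2(\sqrt k\,r)\le2K+\theta/2.$$
By (5), $\eta\le3e^{2K-\theta/2}\le1/8$, and so $\operatorname{diam}M<D$. In particular $B_R(x)=M$, and therefore $\int v\,dp\le e^{-\theta}$.

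**Isoperimetry.** We use Gromov's method [11], as in [10, 16], with (2) as the volume estimate. Take a minimizer of measure $w\le\frac12$ as in (G3). Let $A$ be its boundary area divided by $\operatorname{vol}M$, and let $Nh$ be its mean curvature for the outward normal. Put $z=\sqrt Nh$ and $L=\log(1/w)$. By (L1) and (L3), it suffices to prove
$$A\ge c\,w\sqrt{\theta L}.\tag{8}$$

Along a normal geodesic, $u=f'/f$ satisfies $u'\le k-u^2$, so $u\le\max(u(0),\sqrt k)$. Applying (2) to the outward geodesics gives
$$\tfrac12\le A\,Q(h)+Q'\big(\max(h,\sqrt k)\big)e^{-\theta}.\tag{9}$$
On the inward geodesics, $u(0)=-h$. If $h\ge\sqrt k$, then $f''\le h^2f$, so $f\le e^{-ht}$. If $0<h<\sqrt k$, we use (2) and (5) instead. These give
$$w\le\frac A{Nh}\quad\text{if }h\ge\sqrt k,\qquad\quad w\le\frac A{Nh}+3e^{K-\theta}\quad\text{if }0<h<\sqrt k.\tag{10}$$

We claim that
$$A\ge c\,w\sqrt{N\min(L,\theta)}.\tag{11}$$
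Suppose first that $z\le\sqrt{\min(L,\theta/2)}$. By (5), the last term of (9) is at most $3e^{-\theta/2}\le\frac14$, and $Q(h)\le\sqrt{2\pi/N}\,e^{L/2}$. Thus $A\ge c\sqrt{Nw}\ge cw\sqrt{NL}$.

Suppose next that $z>\sqrt{\min(L,\theta/2)}$. If $z\ge\sqrt K$, then (10) gives $A\ge\sqrt Nzw$. If $z<\sqrt K$, then $L<K$, so $w>e^{-K}\ge6e^{K-\theta}$, and (10) gives $A\ge\sqrt Nzw/2$. This proves (11).

Since $\theta\le N$, (11) implies (8) when $L\le16N$. Now let $L>16N$. If $h>\sqrt{L/N}/D$, then $h\ge\sqrt k$, because $\sqrt kD\le1$. So (10) gives $A\ge w\sqrt{NL}/D$. Otherwise, on the outward geodesics, which have length less than $D$,
$$f(t)\le\cosh(\sqrt k\,t)+h_+\frac{\sinh(\sqrt k\,t)}{\sqrt k}\le e\big(1+\sqrt{L/N}\big).$$
Hence $\frac12\le ADe^{N+\sqrt{NL}}\le ADe^{L/2}$. Since $e^{L/2}\ge L$, this again gives $A\ge wL/(2D)\ge w\sqrt{NL}/D$. As $\sqrt N/D=\sqrt\theta/12$, we obtain (8). ∎

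### C.3 The upper bounds in Theorem 1 when $K>N/300$

In this range we use standard Kato-class and variable-curvature arguments, of the kind found in [7, 8, 20]. What needs checking is that their total cost is $e^{Cn}$, uniformly in $K$.

Let $V=Nv$. Then $V\le301K$ and $\operatorname{Ric}_-\ge N-V$. Also, $\theta\ge C_0n/600$.

For $d(y,z)<R$, (L5) with $s=1/K$ gives
$$H_t(x,y)\le e^{3n}\Big(1+\frac1{Kt}\Big)^nH_{t+1/K}(x,z),$$
and (G2) gives $\operatorname{vol}B_R(z)\le e^n\operatorname{vol}B_R(y)$. Average the first inequality over $z\in B_R(y)$, multiply by $V(y)$, and integrate in $y$. By Fubini's theorem,
$$\|P_tV\|_\infty\le e^{4n}\Big(1+\frac1{Kt}\Big)^nNe^{-\theta}.\tag{12}$$

**The log-Sobolev constant.** Use $V\le301K$ for $t\le1/(2408K)$, and (12) for larger $t$. If $C_0$ is large enough,
$$\int_0^{1/N}\|P_tV\|_\infty dt\le\frac18+(2409e^4)^ne^{-\theta}\le\frac14.$$
Let $Z_t=\exp(-2\int_0^t\operatorname{Ric}_-(X_s)ds)$. Khasminskii's lemma with $W=2V$ gives $\mathbb E_xZ_t\le2e^{-Nt}$.

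For smooth $\varphi>0$, put $I(\varphi)=\int|\nabla\varphi|^2/\varphi\,dp$. By (L6), the Cauchy–Schwarz inequality and reversibility,
$$I(P_t\varphi)\le\int\mathbb E_x\Big[Z_t\frac{|\nabla\varphi|^2}\varphi(X_t)\Big]dp(x)=\int\frac{|\nabla\varphi|^2}\varphi(y)\,\mathbb E_yZ_t\,dp(y)\le2e^{-Nt}I(\varphi).$$
Since $\operatorname{Ent}_p\varphi=\int_0^\infty I(P_t\varphi)dt$, we get $c_{LS}(p)\le8/N\le8/\bar\theta$. Now apply (L1).

**The diameter.** Write $\varphi=\varphi_1+\varphi_2$, where $\varphi_1$ is the projection onto the eigenvalues of $-\Delta$ that are at most $602NK$. Then
$$2\int V\varphi_2^2\,dp\le\frac1N\int|\nabla\varphi|^2dp.$$
Moreover, $\varphi_1=P_{1/K}\psi$ for some $\psi$ with $\|\psi\|_2\le e^{602N}\|\varphi\|_2$. Jensen's inequality and (12) give, for $C_0$ large enough,
$$2\int V\varphi_1^2\,dp\le2\int\psi^2P_{1/K}V\,dp\le\frac N2\int\varphi^2dp.$$
As $\varphi^2\le2\varphi_1^2+2\varphi_2^2$, the hypothesis of (G5) holds. Thus $\operatorname{diam}M\le2\pi\le2\pi\sqrt{N/\bar\theta}$. ∎

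### C.4 The lower bounds in Theorem 1

If $\theta\ge N/4$, take the unit sphere. It has diameter $\pi$, and (L2) applied to a coordinate gives $c_{LS}(p_{\sigma^2})\ge2\sigma^2+2/(n+1)$.

Otherwise, $300K\le\theta<N/4$. We use the tip of a cone, as is done for log-concave measures in [14]. Let $a=2\sqrt{\theta/N}\in[N^{-1/2},1]$. Consider the boundary of the convex hull of the unit ball of $\mathbb R^{n+1}$ and the points $\pm e_1/\sin a$. It consists of a spherical band and two cones of slant length $\cot a$. Its diameter is the length $2(a+\cot a)$ of a meridian. This lies between $2/a$ and $4/a$, and $4/a=2\sqrt{N/\theta}<R$.

In units of $\operatorname{vol}S^N$, each cone has volume $\cos^Na\cot a/n$. By (6), the cones have measure at most
$$\frac{2e^{-Na^2/2}}{a\sqrt N}<e^{-\theta}.$$
The total volume is at most $2(a+\cot a)\le6\cot a$. On the part of the right cone within distance $\frac12\cot a$ of its tip, we have $x_1>1/(2a)$. Since $\cos a\ge\frac12$,
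$$p\Big(x_1>\frac1{2a}\Big)\ge\frac{2^{-N}2^{-n}}{6n}>e^{-5N}.$$

Round off the tips and seams in small neighbourhoods, preserving convexity and the symmetries. The strict inequalities persist. Convexity gives $v\le1$, and $v=0$ on the remaining band. The resulting hypersurface therefore belongs to $\mathcal M(n,K,\theta)$.

For $\lambda=20Na$, we have $\log\int e^{\lambda x_1}dp_{\sigma^2}\ge\lambda^2\sigma^2/2+5N$. By (L2),
$$c_{LS}(p_{\sigma^2})\ge2\sigma^2+\frac{20N}{\lambda^2}=2\sigma^2+\frac1{80\theta}.\qquad∎$$

### C.5 Proof of Theorem 2

We call a sequence of closed connected $n$-manifolds $M_L$, with $L\to\infty$, a *long family* if there are smooth maps $t:M_L\to\mathbb R/L\mathbb Z$ with two properties. First, $|\nabla t|$ is bounded independently of $L$. Second, the law of $t/L$ under the normalized volume converges to the uniform law on $\mathbb R/\mathbb Z$.

**Lemma 3.** *If some long family has $\operatorname{Ric}\ge-K$ and $\kappa\le Ne^{-\theta}$, then the conclusion of Theorem 2 holds.*

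*Proof.* Let $\nu$ be supported in the ball of radius $\rho$ in $\mathbb R^m$. Approximating $\nu$ by finitely supported measures, we see that it is a weak limit of images of the uniform law under smooth loops $\gamma$ in the open ball. For a fixed loop and large $L$, the map $F=\gamma(t/L)$ has $\|dF\|_{op}<1$.

By (G4) and a diagonal argument, we obtain members of $\mathcal M(n,K,\theta)$, in the ball of radius $\rho$ of a fixed Euclidean space, for which $p\to\nu\otimes\delta_0$ weakly. For a test function of the first $m$ coordinates, both sides of the log-Sobolev inequality for $p_{\sigma^2}$ converge to those for $\nu_{\sigma^2}$. Hence $\liminf c_{LS}(p_{\sigma^2})\ge c_{LS}(\nu_{\sigma^2})$. The reverse inequality between the suprema is trivial.

For the explicit bound we use the usual two-point example; see [9]. Let $\nu=\frac12(\delta_{-\rho}+\delta_\rho)$ and $w=\sigma^2/\rho\le\rho$, and let $\varphi(x)$ be $x/w$ clipped to $[-1,1]$. Under $\nu_{\sigma^2}$, its variance is at least $\frac12$. On $[-w,w]$, the density is at most $\cosh(1)e^{-\rho^2/(2\sigma^2)}/(\sigma\sqrt{2\pi})$. So the Dirichlet energy of $\varphi$ is at most $2e^{-\rho^2/(2\sigma^2)}/(w\sigma)$, and (L2) gives the bound. ∎

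**Proposition 1 (necklaces).** *Let $a,b>0$ be determined by $a+b=R$ and $a=\arctan(\sqrt k\tanh(\sqrt k\,b))$. There is a long family with $\operatorname{Ric}\ge-K$ and*
$$\kappa\le5(1+k)Ne^{-Na^2/2}.$$

*Proof.* Define a $2R$-periodic function by
$$f(t)=\cos t\ \text{ on }[-a,a],\qquad f(t)=\cos a\,\frac{\cosh(\sqrt k(t-R))}{\cosh(\sqrt k\,b)}\ \text{ on }[a,2R-a].$$
The choice of $a$ makes $f$ of class $C^{1,1}$. On $[a,R]$, the function $\log f$ is convex and drops by $\log\cosh(\sqrt k\,b)\ge\frac b2\tan a$. It lies below its chord, so
$$\int_a^Rf^N\le\frac{2\cos^Na}{Na}.$$
By (6), the interval $[a,2R-a]$ carries a fraction at most $4e^{-Na^2/2}$ of the integral of $f^N$ over a period. (If $Na^2<1$, this is trivial.)

Mollify $f$ at a small scale $\delta$. The inequality $f''\le kf$ is preserved, and so is the identity $f''=-f$ on $|t|\le a-\delta$. For $L$ a large multiple of $2R$, give $(\mathbb R/L\mathbb Z)\times S^N$ the metric $dt^2+s^2f(t)^2g_{S^N}$. Its Ricci eigenvalues are
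$$-N\frac{f''}f\qquad\text{and}\qquad-\frac{f''}f+(N-1)\frac{s^{-2}-f'^2}{f^2}.$$
For small $s$, the first is no larger than the second. Hence $\operatorname{Ric}\ge-K$, and $v=0$ where $t$ is within $a-\delta$ of $2R\mathbb Z$.

The ball $B_R(x)$ lies between the slabs $|t-t(x)|<R-\pi s$ and $|t-t(x)|<R$, and the latter is exactly one period. Since $v\le1+k$, taking $\delta$ and then $s$ small gives the bound on $\kappa$, uniformly in $L$. Periodicity shows that the family is long. ∎

**Proposition 2 (hidden deficit).** *There are universal $k_0,n_0,c>0$ such that, for $n\ge n_0$ and $K\ge k_0N$, there is a long family with $\operatorname{Ric}\ge-K$ and $\kappa\le Ne^{-cN}$.*

*Proof.* **Step 1: a thin surface.** For $s\in(0,1]$, let $Y$ be the two-sphere with the smooth metric
$$dr^2+F(r)^2d\omega^2,\qquad F(r)=\frac{s\sin r}{\sqrt{s^2+\sin^2r}},\qquad r\in[0,\pi],\ \ \omega\in\mathbb R/2\pi\mathbb Z.$$
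As $F$ is a concave function of $\sin r$, the curvature satisfies $-F''/F\ge s^2/(s^2+\sin^2r)\ge s^2/2$. Since $F\le s$, the distance between two points lies between $|r-r'|$ and $|r-r'|+\pi s$. Under the normalized area, $r$ has a density $q\propto F$ with
$$\frac{\sin r}{\pi\sqrt2}\le q(r)\le\frac1{\sqrt2}.\tag{13}$$

For $x\in[0,\pi]$ and $\lambda\ge0$, let $\psi(r)=e^{-\lambda(r-x)^2}$, and let $\mu_{x,\lambda}$ be the probability measure proportional to $\psi q\,dr$. By the upper bound in (13), the moment $\int(r-x)^2d\mu_{x,\lambda}$ is at least $e^{-\lambda\pi^2}/6$. By the lower bound, it tends to $0$ as $\lambda\to\infty$, uniformly in $x$ and $s$. Fix universal $0<\lambda_0<\lambda_1$ such that this moment is always above $1/9$ at $\lambda_0$ and below $1/9$ at $\lambda_1$.

**Step 2: a centred function whose tilted means are all positive.** For $x\in[0,\pi]$ and $\lambda\in[\lambda_0,\lambda_1]$,
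$$\psi'(0)-\psi'(\pi)=2\lambda xe^{-\lambda x^2}+2\lambda(\pi-x)e^{-\lambda(\pi-x)^2}\ge2c_1,\qquad c_1:=\pi\lambda_0e^{-\lambda_1\pi^2}.$$
Let $\chi\in C_c^\infty(0,\pi)$ be a probability density supported near $0$ minus one supported near $\pi$. Since $\psi''$ is uniformly bounded, we can choose $\chi$ so that $\int\chi\psi'\ge c_1$ for all such $x$ and $\lambda$.

Set $G=-\chi'/q$. By (13), $|G|\le C_1$, where $C_1$ does not depend on $s$. Integrating by parts and using $\int\psi q\le1$, we find
$$\int Gq\,dr=0,\qquad\int G\,d\mu_{x,\lambda}\ge c_1.\tag{14}$$
Let $\phi(r)$ satisfy $\phi'=\chi/q$. It is constant near the poles, hence smooth on $Y$, and $\Delta\phi=(q\phi')'/q=-G$. We now fix the universal constants
$$c_2=\frac{c_1^2}{8C_1^2},\qquad\eta=\min\Big(\frac16,\frac{c_2}{8\lambda_1}\Big),\qquad s=\frac\eta\pi.$$

**Step 3: the manifold.** Write $n=2m+j+1$ with $j\in\{2,3\}$, and let $X=Y^m\times S^j$. Let $\mathbf r=(r_1,\dots,r_m)$ collect the radial coordinates, and set
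$$\bar G=\frac1m\sum_iG(r_i),\qquad h=1+\frac\delta m\sum_i\phi(r_i),\qquad E=\{\bar G<c_1/2\}.$$
For $L\ge2$, give $X\times\mathbb R/L\mathbb Z$ the metric $g_X+h^2dt^2$. Its Ricci tensor has no mixed terms. It equals $\operatorname{Ric}_X-\operatorname{Hess}h/h$ along $X$, and its eigenvalue along the circle is $-\Delta h/h=\delta\bar G/h$.

Since $\operatorname{Ric}_X\ge s^2/2$, there is a universal $\delta_0$ such that, for $0<\delta\le\delta_0$, we have $\frac12\le h\le2$ and
$$\operatorname{Ric}\ge\delta c_1/4\ \text{ off }E,\qquad\operatorname{Ric}\ge-2\delta C_1\ \text{ everywhere}.\tag{15}$$

**Step 4: every ball nearly misses $E$.** Let $B$ be a ball of radius $R'=(\frac13+3\eta)\sqrt m$, whose centre has radial coordinates $\mathbf x$ and circle coordinate $t_0$. For large $m$,
$$\{|\mathbf r-\mathbf x|\le(\tfrac13+\eta)\sqrt m,\ |t-t_0|\le1\}\ \subset\ B\ \subset\ \{|\mathbf r-\mathbf x|\le R',\ |t-t_0|\le2R'\}.$$
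Indeed, a point of the first set is within distance $|\mathbf r-\mathbf x|+\pi s\sqrt m+\pi+2<R'$ of the centre.

By Step 1 and continuity, we can choose $\lambda\in[\lambda_0,\lambda_1]$ so that $|\mathbf r-\mathbf x|^2$ has mean $m/9$ under $\mu=\bigotimes_i\mu_{x_i,\lambda}$. By Chebyshev's inequality, $|\mathbf r-\mathbf x|/\sqrt m$ is within $\eta$ of $\frac13$ with $\mu$-probability at least $\frac12$, for large $m$. By (14) and Hoeffding's inequality, $\mu(E)\le e^{-c_2m}$.

The measure $q^{\otimes m}$ is proportional to $e^{\lambda|\mathbf r-\mathbf x|^2}\mu$, and the volume form is $h\,d\mathrm{vol}_X\,dt$. Therefore
$$\frac{\operatorname{vol}(B\cap E)}{\operatorname{vol}B}\le\frac{8R'\,e^{\lambda R'^2}e^{-c_2m}}{\frac12e^{\lambda(1/3-\eta)^2m}}\le16R'e^{(4\eta\lambda_1-c_2)m}\le16R'e^{-c_2m/2}.\tag{16}$$

**Step 5: scaling.** Multiply all distances by $R/R'$, and choose $\delta=4N(R/R')^2/c_1$. Since $R'^2$ is of order $N$, we have $\delta\le C/k\le\delta_0$ when $k_0$ is large.

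After scaling, (15) gives $\operatorname{Ric}\ge N$ off $E$. It also gives $\operatorname{Ric}\ge-8C_1N/c_1\ge-K$ everywhere, provided $k_0\ge8C_1/c_1$. Thus $v\le C\mathbf 1_E$. The estimate (16) now applies to every ball of radius $R$, so $\kappa\le Ne^{-cN}$ for $n\ge n_0$. Finally, $t$ is uniformly distributed and its gradient does not depend on $L$, so the family is long. ∎

Note that (14) and the law of large numbers give $p(E)\to1$ as $n\to\infty$. This is the effect described in Section 3.

*Proof of Theorem 2.* By Lemma 3, it suffices to find a long family in each case. For $\theta\le0$, take flat tori, on which $v\equiv1$.

For $k\le k_0$, use Proposition 1. The ratio $a^2/k$ is a positive continuous function of $k$ alone, and
$$a^2/k\to\tanh^2(\log2)=9/25\qquad\text{as }k\to0.\tag{17}$$
Hence $Na^2\ge cK$, and $\kappa\le CNe^{-cK}$.

For $k>k_0$ and $n\ge n_0$, use Proposition 2. Finally, enlarge $C$ so that $c\min(K,N)-C\le0$ whenever $n<n_0$. ∎

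### C.6 Proof of Corollary 1

The first claim follows from Theorem 1, and from Theorem 2 with $\rho\to\infty$.

Now let $K\to\infty$ and $k\to0$. Proposition 1 and Lemma 3 give $\theta^*\ge Na^2/2-\log(5+5k)$, which is $(9/50-o(1))K$ by (17).

For the upper bound, fix $\delta\in(0,1)$ and take $r=(1-\delta)R$ in Lemma 2. Since $R\to\infty$, eventually $j\le\lceil4/\delta\rceil$. By (5), the hypothesis of the lemma holds once
$$\theta\ge\tfrac12K\coth^2\big((1-\delta)\log2\big)+O_\delta(\log K).$$
The diameter is then bounded on $\mathcal M(n,K,\theta)$, and by (L1) and (L4) so is $c_{LS}(p_{\sigma^2})$. Let $\delta\to0$ and use $\coth(\log2)=5/3$. ∎

## D Miscellaneous Proofs

*Proof of Theorem 3.* The two expressions for $\kappa^*_\infty$ agree by (4).

Suppose that $\kappa_0<\kappa^*_\infty$. By continuity of $Q'$, there is an $r$, depending only on $n$, $K$ and $\kappa_0$, with
$$\eta:=Q'\big(\sqrt k\coth(\sqrt k\,r)\big)\kappa_0/N<1.$$
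By (7) with $R'=\infty$, every ball of radius $r+\pi$ has measure at least $1-\eta$. Packing disjoint balls along a minimizing geodesic gives $\operatorname{diam}M\le2(r+\pi)/(1-\eta)$. Now apply (L1) and (L4).

For the converse, let $b>0$ and $a=\arctan(\sqrt k\tanh(\sqrt k\,b))$. Define an even $C^{1,1}$ function by
$$f(t)=\cos a\,\frac{\cosh(\sqrt k\,t)}{\cosh(\sqrt k\,b)}\ \text{ for }|t|\le b,\qquad f(t)=\cos(|t|-b-a)\ \text{ for }|t|\ge b.$$
Consider the metric $dt^2+f^2g_{S^N}$ on $|t|\le b+a+\pi/2$. It consists of two caps of the unit sphere joined by a neck, on which $|f'|\le\sin a<1$.

In units of $\cos^Na\operatorname{vol}S^N$, each cap has volume $Q(\tan a)$. As $b\to\infty$, this tends to $Q(\sqrt k)$, while the volume of half the neck tends to $1/(N\sqrt k)$. By (4),
$$(1+k)\,p(\text{neck})\longrightarrow\frac{1+k}{1+N\sqrt k\,Q(\sqrt k)}=\frac{\kappa^*_\infty}N.$$

To smooth the metric, convolve $f$ with a narrow even mollifier, and divide by the factor by which this convolution multiplies the cosine. The caps are unchanged away from the seams. Near the neck, we still have $f''\le kf$ and $|f'|<1$. The sectional curvatures $-f''/f$ and $(1-f'^2)/f^2$ are therefore at least $-k$, so $\operatorname{Ric}\ge-K$. If $\kappa_0>\kappa^*_\infty$, then $\kappa(\infty)\le\kappa_0$ for large $b$ and a narrow enough mollifier.

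This manifold is a hypersurface of revolution in $\mathbb R^{n+1}$, with axial coordinate $x_1=\int_0^t\sqrt{1-f'^2}$. The two caps have measure bounded away from zero, and their axial separation tends to infinity with $b$. Hence the diameter and $\operatorname{Var}_p(x_1)$ diverge. By (L2), so does $c_{LS}(p_{\sigma^2})$. ∎

*Proof of (G5), following [21].* Choose a smooth $W$ with $\operatorname{Ric}_--N/6\le W\le\operatorname{Ric}_-$. The least eigenvalue of $-\Delta/N+W$ is at least $N/3$. Writing its positive eigenfunction as $e^{N\phi}$, we have
$$\Delta\phi\le\operatorname{Ric}_--N/3-N|\nabla\phi|^2.$$
Join two points by a curve that minimizes $\int e^\phi ds$. Let it have length $l$ and unit tangent $T$, and let primes denote derivatives in arclength. Summing the second variation over a parallel frame of the normal bundle gives
$$0\le\int_0^le^\phi\Big[N\psi'^2+\big(\Delta\phi-\phi''-\operatorname{Ric}(T,T)\big)\psi^2\Big]ds$$
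for every $\psi$ that vanishes at the endpoints. Substitute $\psi=e^{-\phi/2}\chi$, integrate the term in $\phi''$ by parts, and complete the square. Since $(N-2)^2\le N^2$,
$$0\le\int_0^l\Big[N\chi'^2+(2-N)\chi\chi'\phi'-\frac{3N}4\chi^2\phi'^2-\frac N3\chi^2\Big]ds\le\frac N3\int_0^l(4\chi'^2-\chi^2)\,ds.$$
Taking $\chi=\sin(\pi s/l)$ gives $l\le2\pi$. ∎
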